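\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}
\usepackage[]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\arccosh}{arccosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dTV}{d_{\rm TV}}

\begin{document}

\title{The resolution limit of generating function tests for Poissonity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tests for Poissonity rest on the fact that the probability generating function on $[0,1]$ characterizes the Poisson law. Within the Meintanis--Nikitin class $\Delta$, the mean $\mu$ and one further number suffice. The stability of these characterizations is determined, jointly in the accuracy and in $\mu$, by solving an extremal problem in closed form. This yields uniform power results over the laws in $\Delta$ with bounded dispersion index. For fixed $\mu$, the zero-frequency test detects the total variation distance $n^{-1/2}(1+\sqrt2)^{(1+o(1))\log n/\log\log n}$. No test built from finitely many asymptotically normal sample means improves on it by more than a power of $\log n$. For growing $\mu$ there is a sharp threshold: the unweighted Meintanis--Nikitin test needs $\exp\{(L^*+o(1))\mu\}$ observations, where $L^*=5.7818\ldots$ is an explicit elliptic integral. Below the threshold it cannot tell Poisson counts from counts that are almost all even. Every test of the above type needs at least $\exp\{(L^*-1-o(1))\mu\}$ observations.
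\end{abstract}

\noindent{\bf Keywords:} asymptotic normality, Poissonity, probability generating function, separation rate, stability of characterizations.

\section{Introduction}
Checking whether counts are Poisson distributed is a routine step in data analysis, and many of the available procedures use the probability generating function (p.g.f.) on $[0,1]$ (see e.g. \citealp{Rueda}; \citealp{BH}; \citealp{GH}; \citealp{PW}). The omnibus versions have complicated null distributions. \citet{MN} avoided this difficulty by confining the alternatives to a large class $\Delta$, in which a single integral of the p.g.f. and its derivative vanishes only at the Poisson law. Their statistic is asymptotically normal, and it had the best overall power in the comparison by \citet{MV}. \citet{DN21} observed that, within $\Delta$, the mean and the probability of zero already identify the Poisson law, and obtained a still simpler normal test (see also \citealp{DN23}).

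These works concern fixed alternatives or fixed contiguous directions. They leave open how far from Poisson an undetected member of $\Delta$ can be, how this depends on the mean $\mu$, and whether another normal statistic would do better. \citet{Janssen} shows that any test has few directions of appreciable power, but gives no rate over $\Delta$, and no such rate appears to be known.

In this paper the three questions are answered by finding what an approximate p.g.f. determines. Suppose that $\mu$ is large and that a law with mean $\mu$ has the Poisson p.g.f. on $[0,1]$ up to an error $\delta$. Then it has nearly the Poisson p.g.f. on the arc of the unit circle inside a disc $|z-1|<\gamma$, whose radius is an explicit function of $\mu^{-1}\log(1/\delta)$. Outside that arc this fails, even in $\Delta$. Hence the total variation distance is controlled only once $\gamma$ exceeds $2$, and in that range its largest value is found, for all $\mu$ bounded away from zero, up to a power of $\mu+\log(1/\delta)$. Three statistical consequences are given in Section \ref{sec:rates}. For fixed $\mu$, the test of \citet{DN21} is optimal among normal tests up to logarithmic factors, although it misses the rate $n^{-1/2}$. When $\mu$ is proportional to $\log n$, there is a sharp threshold for uniform consistency. For larger $\mu$, the best rate of a normal test is logarithmic.

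The closest analytic results concern the extrapolation of analytic and entire functions from noisy real values (\citealp{DT}; \citealp{BDM}). They assume a growth bound in the complex plane, which a p.g.f. need not satisfy. Here its role is played by positivity, in the manner of the Chebyshev--Markov inequalities. The proofs also borrow the classical link between M\"untz polynomials and Blaschke products (see e.g. \citealp{BE}), and the idea that zeros confined to a lattice follow a constrained equilibrium measure (\citealp{Rakh}; \citealp{DS}; for rational functions, \citealp{BG}). The measure needed here is computed directly.

\section{The characterization and an extremal problem}
Let $q_k=e^{-\mu}\mu^k/k!$ be the masses of the Poisson law $\Pi_\mu$. For a summable sequence $v=(v_k)_{k\ge0}$, put $\Psi_v(t)=\sum_kv_kt^k$ and $D_v=\Psi_v'-\mu\Psi_v$, so that $D_q=0$. The class $\Delta_\mu$ consists of the count laws $p$ with mean $\mu$ for which $D_p$ does not change sign on $[0,1]$, and $\Delta=\bigcup_\mu\Delta_\mu$. For any law $p$ with mean $\mu$,
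\begin{equation}\label{ode}
|\Psi_p(t)-\Psi_q(t)|=\Big|\int_t^1e^{\mu(t-s)}D_p(s)\,ds\Big|\le\int_0^1|D_p|,\qquad t\in[0,1].
\end{equation}
For $p\in\Delta_\mu$, the case $t=0$ gives the inequalities of \citet{DN21},
\begin{equation}\label{zero}
|p_0-e^{-\mu}|\le\int_0^1|D_p|\le e^\mu|p_0-e^{-\mu}|.
\end{equation}
The total variation and Kolmogorov distances between $p$ and $\Pi_\mu$ are denoted by $\dTV(p)$ and $\dK(p)$. Recall that $\dK\le\dTV$.

Throughout, $\mu=\mu_n\ge\mu_0>0$, the accuracy $\delta=\delta_n$ tends to $0$, and statements are meant for large $n$. Let $\AGM$ be the arithmetic-geometric mean, and define the radius $\gamma$ by
\[
\delta=e^{-\mu\ell(\gamma)},\qquad \ell(\gamma)=\frac\pi2\int_0^\gamma\frac{u\,du}{\AGM(1,u)}.
\]
Put $N=3+3\mu+\log(1/\delta)$. Two cases are considered:
\[
\text{(A)}\quad\gamma\ge2;\qquad\qquad\text{(B)}\quad\limsup\gamma<2\ \text{ and }\ \mu\gamma^2/\log N\to\infty.
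\]
In case (A), let $x_0=\sqrt{\gamma^2/2-1}$ and
\[
m(\gamma)=\int_0^{x_0}\Big\{\arccosh\frac{\gamma^2-1-x^2}{2x}-\log x\Big\}dx.
\]
In case (B), let $\theta_\gamma=2\arcsin(\gamma/2)$, so that $|e^{i\theta_\gamma}-1|=\gamma$. The results are expressed through
\begin{equation}\label{eps}
\varepsilon^\pm=N^{\pm C}\,\delta\,e^{\mu m(\gamma)}\ \text{ in case (A)},\qquad
\varepsilon^\pm=\frac{C^{\pm1}}{\gamma\sqrt\mu}\ \text{ in case (B)}.
\end{equation}
The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $\mu_0$, on the fixed parameters of a statement and, in case (B), on $\limsup\gamma$.

Since $\sqrt u\le\AGM(1,u)\le\max(1,u)$, one has $\min(u,1)\le\ell'(u)\le2\sqrt u$. Hence $(\gamma+1)\mu+1\le N$. Moreover $N\le C(\mu\gamma)^{3/2}$ in case (A), and $N\le C\mu$ in case (B). The classical logarithmic asymptotics of the $\AGM$ give
\begin{equation}\label{asl}
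\ell(\gamma)\sim\tfrac12\gamma^2\log(1/\gamma)\quad(\gamma\to0),\qquad \ell(\gamma)\sim\gamma\log\gamma\quad(\gamma\to\infty).
\end{equation}
The integrand defining $m$ is positive and at most $2\log(\gamma/x)$. By dominated convergence,
\begin{equation}\label{asm}
\lim_{\gamma\to\infty}\frac{m(\gamma)}\gamma=\int_0^{1/\sqrt2}\log\frac{1-y^2}{y^2}\,dy=2\log(1+\sqrt2).
\end{equation}
Thus in case (A) $m(\gamma)\ge c\gamma$, and $e^{\mu m(\gamma)}$ outgrows every power of $N$.

These functions arise from the following equilibrium problem. Let $\rho(x)$ be the fraction of the circle $|z|=x$ that lies in the disc $|z-1|<\gamma$. Put
\[
x_-=|\gamma-1|,\qquad x_+=\gamma+1,\qquad w(x)=\frac{x^2+1-\gamma^2}{2x}.
\]
Then $\rho=\pi^{-1}\arccos w$ on $(x_-,x_+)$ and $\rho=0$ beyond $x_+$. On $(0,x_-)$, $\rho=1$ if $\gamma>1$ and $\rho=0$ if $\gamma<1$. For $\Re z\ge0$ define the continuous functions
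\[
G(z)=\int_0^\infty\log\Big|\frac{z+y}{z-y}\Big|\rho(y)\,dy,\qquad I(z)=z\log z-z+1.
\]

\begin{proposition}\label{equil}
For any $\gamma>0$, $G+I\le\ell(\gamma)$ on the support of $\rho$, and $G+I\ge\ell(\gamma)$ on $[\max(\gamma-1,0),\infty)$. If $\gamma\ge2$, then $1\le x_0\le x_-$ and $\max_{x\ge0}G(x)=G(x_0)=m(\gamma)$.
\end{proposition}
\begin{proof}
For $\Im s>0$, let $Q(s)=\sqrt{(s-x_-^2)(s-x_+^2)}$, with $Q(s)\sim s$ at infinity, and let $h(s)=\{s+1-\gamma^2+Q(s)\}/(2s)$. Since $(s+1-\gamma^2)^2-Q^2=4s$, the function $h$ has no zeros. It therefore has a logarithm which is $O(1/s)$ at infinity.

At $s=x^2$, the boundary value of $xh$ equals
\[
w+\sqrt{w^2-1}\ \text{ on }(x_+,\infty),\qquad e^{i\pi\rho}\ \text{ on }(x_-,x_+),\qquad w-\sqrt{w^2-1}\ \text{ on }(0,x_-).
\]
By continuity, $\arg h(x^2)=\pi\rho(x)$ for all $x>0$. Near $0$, $h(s)$ is asymptotic to a non-zero multiple of $s^{-\rho(0+)}$, where $\rho(0+)=1,\frac12,0$ for $\gamma>1$, $\gamma=1$, $\gamma<1$. As $h$ is real and non-zero on the negative axis, its argument there is $0$. Cauchy's formula now gives, for $z$ in the open first quadrant,
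\[
\log h(z^2)=\int_0^\infty\frac{2y\rho(y)}{y^2-z^2}\,dy=\frac d{dz}\int_0^\infty\log\frac{z+y}{z-y}\,\rho(y)\,dy.
\]
Since $I'=\log z$, the function $G+\Re I$ is the real part of a primitive of
\begin{equation}\label{Phi}
\Phi(z)=\log z+\log h(z^2).
\end{equation}
Hence $(G+I)'$ equals $\arccosh w$ on $(x_+,\infty)$, vanishes on $(x_-,x_+)$, and equals $\operatorname{sgn}(\gamma-1)\arccosh|w|$ on $(0,x_-)$. As $G(0)+I(0)=1$, both inequalities hold with $\ell(\gamma)$ replaced by
\begin{equation}\label{ell2}
1+\operatorname{sgn}(\gamma-1)\int_0^{x_-}\arccosh|w(x)|\,dx.
\end{equation}
This expression is continuous in $\gamma$ and tends to $1+\int_0^1\log x\,dx=0$ as $\gamma\to0$. By Gauss's formula for the $\AGM$, its derivative at $\gamma\ne1$ is
\[
\int_0^{x_-}\frac{2\gamma\,dx}{\sqrt{(x_-^2-x^2)(x_+^2-x^2)}}=\frac{\pi\gamma}{\AGM(1+\gamma,2\sqrt\gamma)}=\ell'(\gamma).
\]
So \eqref{ell2} equals $\ell(\gamma)$.

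Let $\gamma\ge2$. The bounds on $x_0$ are elementary. On $(0,x_-)$, $G'=\arccosh|w|-\log x$ is decreasing, and it vanishes at $x_0$ because $|w(x_0)|=(x_0+1/x_0)/2$. On $(x_-,x_+)$, $G'=-\log x\le0$. Beyond $x_+$, $G$ decreases by its definition.
\end{proof}

The density $\rho$ is now discretized. Put $U(z)=\mu G(z/\mu)$, $J(z)=\mu I(z/\mu)$ and $R(s)=\int_0^s\rho(u/\mu)\,du$. Let $S$ be the union of the pairs $\{2l,2l+1\}$, $l\ge0$, such that
\[
\lfloor R(2l+2)/2\rfloor>\lfloor R(2l)/2\rfloor\qquad\text{or}\qquad 2l<(\gamma-1)\mu,
\]
and let
\[
B(z)=\prod_{j\in S}\frac{z-j}{z+j+1}.
\]
The set $S$ lies in $[0,x_+\mu+1]$ and contains every natural number below $(\gamma-1)\mu$. One has $|B|=1$ on the line $\Re z=-1/2$ and $|B|\le1$ to its right. Because the zeros come in adjacent pairs, $B(k)\ge0$ for every natural number $k$.

\begin{proposition}\label{blaschke}
On the set $\{\Re z\ge0,\ |z|\le3N\}$, the function $U$ varies by $O(\log N)$ over unit distances. For $z$ in this set at distance at least $1/2$ from $S$, and for $j\in S$,
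\begin{equation}\label{B1}
\log|B(z)|=-U(z)+O(\log N),\qquad\log|B'(j)|=-U(j)+O(\log N).
\end{equation}
Moreover,
\begin{equation}\label{B2}
\sum_kq_kB(k)\le N^C\delta,\qquad\frac\delta{|B'(j)|}\le N^Cq_j\quad(j\in S).
\end{equation}
\end{proposition}
\begin{proof}
The second condition defining $S$ adds at most one pair. Since $\rho\le1$, the counting function of $S$ differs from $R$ by at most $6$. For $|\zeta|\le4N$, the function $s\mapsto\log^+|\zeta-s|$ has supremum and total variation $O(\log N)$ on $[0,N]$. Integration by parts gives
\[
\sum_{j\in S}\log^+|\zeta-j|=\int\log^+|\zeta-s|\,dR(s)+O(\log N).
\]
Again since $\rho\le1$, the last integral is $O(\log N)$-Lipschitz in $\zeta$ and differs by $O(1)$ from $\int\log|\zeta-s|\,dR(s)$. As $U(z)=\int\log|(z+s)/(z-s)|\,dR(s)$, the first assertion follows. Taking $\zeta=z$ and $\zeta=-z-1$, with $z=j$ for the derivative, gives \eqref{B1}.

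Stirling's bounds give $e^{-J(k)}/(e\sqrt{k+1})\le q_k\le e^{-J(k)}$. If $k\notin S$, then $k\ge(\gamma-1)\mu$, so $U(k)+J(k)\ge\log(1/\delta)$ by Proposition \ref{equil}. Together with $\sum_{k>3N}q_k\le e^{-3N}\le\delta^3$, this proves the first bound in \eqref{B2}. Each $j\in S$ is within distance $2$ of the support of $dR$, and $J$ also varies by $O(\log N)$ over unit distances in $[0,N]$. Thus $U(j)+J(j)\le\log(1/\delta)+C\log N$, which proves the second bound.
\end{proof}

In case (B) a local estimate is also needed. Given $\eta>0$, consider the rectangle with horizontal sides $\Im z=\pm\eta\gamma\mu/2$ and vertical sides through the points of $\mathbb Z+\frac12$ nearest to $\mu(1\pm\eta\gamma)$. Let $\mathcal R$ be its boundary and $K$ the set of integers inside it. The contour $\mathcal R$ stays at distance at least $1/2$ from $\mathbb Z$, and Chernoff's bound gives $\sum_{k\notin K}q_k\le e^{-c\mu\gamma^2}$.

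\begin{proposition}\label{contour}
In case (B), for any fixed $a\in(0,1)$ there is $\eta>0$ such that, for $z\in\mathcal R$ and $y=|\Im z|$,
\[
\big|U(z)+\Re J(z)+\log\delta+\theta_\gamma y\big|\le\tfrac a2\theta_\gamma y,\qquad \Re J(z)+\tfrac a2\theta_\gamma y\ge c\mu\gamma^2.
\]
\end{proposition}
\begin{proof}
For small $\eta$, the disc $|\zeta-1|\le2\eta\gamma$ contains $\mathcal R/\mu$ and meets the real axis inside $(x_-,x_+)$. On this disc
\[
\vartheta(\zeta)=2\arcsin\Big(\frac\gamma2\sqrt{\frac{1-(\zeta-1)^2/\gamma^2}\zeta}\Big)
\]
is analytic, equals $\pi\rho$ at real points, and satisfies $|\vartheta-\theta_\gamma|\le C\eta\gamma\le a\theta_\gamma/2$. Hence the function \eqref{Phi} equals $i\vartheta$ on the upper half of the disc, and the vertical derivative of $G+\Re I$ there is $-\Re\vartheta$. Integrating upwards from the real axis, where $G+I=\ell(\gamma)$, and using symmetry under conjugation gives the first inequality.

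For the second, use $I(\zeta)=(\zeta-1)^2/2+O(|\zeta-1|^3)$. On the vertical sides, $\Re J\ge\eta^2\gamma^2\mu/4$. On the horizontal sides, $\Re J\ge-\eta^2\gamma^2\mu$ while $a\theta_\gamma y/2\ge a\eta\gamma^2\mu/4$. It suffices to take $\eta<a/8$.
\end{proof}

\section{Stability of the characterization}
Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and put
\[
\|f\|_*^2=\frac1{2\pi}\int_{\mathbb R}|f(-\tfrac12+iy)|^2dy,\qquad F_v(z)=\sum_k\frac{v_k}{z-k}.
\]
For these two norms, the families $t^k$ and $1/(z-k)$ have the same Gram matrix $1/(j+k+1)$. Therefore, for any summable $v$,
\begin{equation}\label{hardy}
\|F_v\|_*=\|\Psi_v\|,\qquad\Big|\sum_kv_kf(k)\Big|\le\|\Psi_v\|\,\|f\|_*.
\end{equation}
Here $f$ is any rational function which vanishes at infinity and has all its poles in $\Re z<-1/2$. The inequality follows from Cauchy's formula for $f(k)$ and the Cauchy--Schwarz inequality.

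The first theorem describes what an approximate p.g.f. determines. It requires neither membership of $\Delta$ nor any moment beyond the mean.

\begin{theorem}\label{upper}
Fix $b\ge0$. Let $p$ have mean $\mu$ and satisfy $\|\Psi_p-\Psi_q\|\le N^b\delta$, as happens if $\int_0^1|D_p|\le N^b\delta$. Then, for a suitable $C$ in \eqref{eps}, $\dTV(p)\le\varepsilon^+$ in case (A) and $\dK(p)\le\varepsilon^+$ in case (B). Moreover, in case (B), for any fixed $a\in(0,1)$,
\begin{equation}\label{arc}
\sup_{|\theta|\le(1-a)\theta_\gamma}|\Psi_p(e^{i\theta})-\Psi_q(e^{i\theta})|\le e^{-c\mu\gamma^2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $v=p-q$. On the line $\Re z=-1/2$ one has $|B-1|\le\sum_{j\in S}(2j+1)/|z+j+1|$, so $\|B-1\|_*\le N^2$. Since $B(k)\ge0$, $|v_k|\le v_k+2q_k$ and $\sum_kv_k=0$, relations \eqref{hardy} and \eqref{B2} give
\begin{equation}\label{pos}
\sum_k|v_k|B(k)\le\sum_kv_k\{B(k)-1\}+2\sum_kq_kB(k)\le N^C\delta.
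\end{equation}
For $\Re z\ge0$, the function $f_z(\zeta)=\{B(z)-B(\zeta)\}/(z-\zeta)$ is admissible in \eqref{hardy}, and $\|f_z\|_*\le2$. For non-integer $z$ and for $j\in S$,
\[
\sum_kv_kf_z(k)=B(z)F_v(z)-\sum_k\frac{v_kB(k)}{z-k},\qquad
\sum_kv_kf_j(k)=B'(j)v_j-\sum_{k\ne j}\frac{v_kB(k)}{j-k}.
\]
Thus, by \eqref{pos} and \eqref{B1},
\begin{equation}\label{Fbound}
|v_j|\le N^C\delta e^{U(j)}\quad(j\in S),\qquad|F_v(z)|\le N^C\delta e^{U(z)},
\end{equation}
the latter for $|z|\le3N$ at distance at least $1/2$ from $\mathbb Z$.

In case (A), every natural number below $x_-\mu$ belongs to $S$, and $x_-\ge1$. By \eqref{Fbound} and Chernoff's bound,
\[
\dTV(p)=\sum_k(q_k-p_k)^+\le\sum_{j<x_-\mu}|v_j|+\sum_{k\ge x_-\mu}q_k\le N^C\delta e^{\mu m(\gamma)}+e^{-\mu I(x_-)}.
\]
The claim follows, since $I(x_-)=\ell(\gamma)-G(x_-)\ge\ell(\gamma)-m(\gamma)$.

In case (B), let $|\theta|\le(1-a)\theta_\gamma$. By \eqref{Fbound} and Proposition \ref{contour}, on $\mathcal R$
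\[
|F_v(z)e^{i\theta z}|\le N^Ce^{-\Re J(z)-a\theta_\gamma y/2}\le N^Ce^{-c\mu\gamma^2}.
\]
The residue theorem yields $|\sum_{k\in K}v_ke^{i\theta k}|\le e^{-c\mu\gamma^2}$. The choice $\theta=0$ shows that $p$, like $q$, has mass at most $e^{-c\mu\gamma^2}$ outside $K$. This proves \eqref{arc}.

Finally, let $\varphi$ be the characteristic function of ${\mathcal N}(\mu,\mu)$ and $T=\theta_\gamma/2$. By Esseen's smoothing inequality, the Kolmogorov distance between $p$ and ${\mathcal N}(\mu,\mu)$ is at most
\[
\int_{-T}^T\frac{|\Psi_p(e^{i\theta})-\varphi(\theta)|}{|\theta|}\,d\theta+\frac C{T\sqrt\mu}.
\]
On $[-T,T]$ one has $|\Psi_q(e^{i\theta})-\varphi(\theta)|\le\mu|\theta|^3e^{-c\mu\theta^2}$ and $|\Psi_v(e^{i\theta})|\le\min(2\mu|\theta|,N^{-1})$. So the bound is $O(1/(\gamma\sqrt\mu))$. It applies to $q$ as well, and the triangle inequality completes the proof.
\end{proof}

The second theorem shows that all these conclusions are sharp, even inside $\Delta_\mu$ and under finitely many linear constraints. Let $M=\lceil\mu\rceil+2$, and let $\nu$ be the law on $\{0,M\}$ with mean $\mu$.

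\begin{theorem}\label{lower}
Fix $b\ge1$ and a natural number $r$, and let $g_1,\dots,g_r$ be real functions on the natural numbers, possibly depending on $n$. In cases (A) and (B) there is $p\in\Delta_\mu$, with variance at most $3\mu$ and $\int_0^1|D_p|\le N^{-b}\delta$, of the form
\begin{equation}\label{form}
p=(1-\lambda)(q+v)+\lambda\nu,\qquad0\le\lambda\le N^{-b}\delta,
\end{equation}
where $v$ is supported in $[0,N]$ and $|v_k|\le q_k$. It can be chosen to have either of the following properties.
\begin{itemize}
\item[(i)] $|v_k|\le q_k/2$ for all $k$, $\sum_kv_kg_l(k)=0$ for all $l$, and $\dK(p)\ge\varepsilon^-$ for a suitable $C$ not depending on the $g_l$. In case (B), also $\dTV(p)\ge1/C$.
\item[(ii)] In case (B), for fixed $a\in(0,1)$ and any prescribed $\theta=\theta_n\in[(1+a)\theta_\gamma,\pi]$,
\[
\sum_k|p_k-q_k(1+\cos\theta k)|\to0.
\]
\end{itemize}
\end{theorem}
\begin{proof}
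\emph{Step 1: entering $\Delta_\mu$.} Suppose that $v$ is real and supported in $[0,N]$, with
\begin{equation}\label{need}
|v_k|\le q_k,\qquad\sum_kv_k=\sum_kkv_k=0,\qquad\|\Psi_v\|\le N^{-b-8}\delta.
\end{equation}
Polynomials $P$ of degree at most $N$ satisfy the Nikolskii and Markov inequalities
\begin{equation}\label{markov}
\sup_{[0,1]}|P|\le(N+1)\|P\|,\qquad\sup_{[0,1]}|P'|\le2N^2\sup_{[0,1]}|P|.
\end{equation}
As $D_v(1)=0$, they give $|D_v(t)|\le N^6\|\Psi_v\|(1-t)$. On the other hand, $(M-1)t^{M-1}(1-t)\le1-t^{M-1}$, so
\begin{align*}
-D_\nu(t)&=\mu\Big\{\Big(1-\frac\mu M\Big)(1-t^{M-1})-\frac\mu Mt^{M-1}(1-t)\Big\}\\
&\ge\mu\Big(1-\frac\mu{M-1}\Big)(1-t^{M-1})\ge\frac\mu{\mu+2}(1-t).
\end{align*}
Take $\lambda=N^7\|\Psi_v\|$ in \eqref{form}. Then $p$ is a law with mean $\mu$, and $D_p=(1-\lambda)D_v+\lambda D_\nu\le0$. Since $|D_\nu|\le\mu$, one has $\int_0^1|D_p|\le N^8\|\Psi_v\|$. The variances of $q+v$ and $\nu$ are at most $2\mu$ and $3\mu$. Also $\lambda=o(\varepsilon^-)$, whatever the constant in \eqref{eps}.

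It is therefore enough to find $v$ satisfying \eqref{need} such that (i) or (ii) holds for $q+v$. For (i), the functions $1$ and $k$ are included among the $g_l$, which increases $r$ by two.

\emph{Step 2: property (i) in case (A).} For real $c_0,\dots,c_r$, let $f(z)=\sum_{l=0}^rc_l(z+1)^{-l-1}$. With $C_1$ a large constant, put
\[
v_j=N^{-C_1}\delta\,\frac{f(j)}{B'(j)}\quad(j\in S),\qquad v_k=0\quad(k\notin S).
\]
The $r$ constraints are linear and homogeneous in the $c_l$, so they have a solution with $\max_l|c_l|=1$. By \eqref{B2}, $|v_j|\le q_j/2$.

The function $F_v$ is the part of the partial fraction expansion of $N^{-C_1}\delta f/B$ with poles to the right of $\Re z=-1/2$. By Cauchy's theorem, it is orthogonal on that line to the remaining part. Hence $\|\Psi_v\|\le N^{-C_1}\delta\|f\|_*$, and \eqref{need} holds.

As $x_0\mu\ge\gamma\mu/2\to\infty$, the $r+1$ largest integers below $x_0\mu$ belong to $S$. By Lagrange interpolation in the variable $1/(z+1)$, one of them satisfies $|f(j)|\ge N^{-C}$. At this point, Propositions \ref{equil} and \ref{blaschke} give $|v_j|\ge N^{-C}\delta e^{\mu m(\gamma)}$. Finally, $\dK(q+v)\ge|v_j|/2$.

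\emph{Step 3: invisible frequencies in case (B).} The claim is that, for $\theta\in[(1+a)\theta_\gamma,\pi]$ and any fixed $b'$, there is a complex sequence $v^\theta$, supported in $[0,3\mu+1]$, such that
\begin{equation}\label{wave}
v_k^\theta=q_k\{\chi_ke^{i\theta k}+o(1)\}\ \text{ uniformly in }k,\qquad\|\Psi_{v^\theta}\|\le N^{-b'}\delta,
\end{equation}
where $0\le\chi_k\le1$ and $\sum_kq_k\chi_k\to1$.

It suffices to prove this with $N^C\delta$ in place of $N^{-b'}\delta$. Indeed, the weaker claim can then be applied with $a/3$ and $\gamma'=(1+a')\gamma$, where $a'>0$ is so small that $\limsup\gamma'<2$ and $\theta_{\gamma'}\le(1+a/3)\theta_\gamma$. This multiplies $\delta$ by at most $e^{-a'\mu\gamma^2/2}$, which is smaller than any power of $N$.

Let $\tau=\{\log N/(\mu\gamma^2)\}^{1/2}$, $\chi_k=e^{-\tau J(k)}\mathbf 1(k\in K)$ and $u_k=q_k\chi_ke^{i\theta k}$. Since $\tau\to0$ and $0\le J(k)\le(k-\mu)^2/\mu$, one has $\sum_kq_k\chi_k\to1$. Define $v^\theta$ by
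\[
F_{v^\theta}(z)=\frac1{B(z)}\sum_{k\in K\setminus S}\frac{u_kB(k)}{z-k}.
\]
This is legitimate, because the right-hand side is rational, vanishes at infinity, and has only simple poles, all in $K\cup S$. By \eqref{hardy} and \eqref{B2}, $\|\Psi_{v^\theta}\|\le\sum_kq_kB(k)\le N^C\delta$. Computing residues gives $v_k^\theta=u_k$ for $k\notin S$ and, for $j\in S$,
\[
v_j^\theta=u_j-\frac{E_j}{B'(j)},\qquad E_j=\sum_{k\in K}u_kf_j(k),\qquad f_j(z)=\frac{B(z)}{z-j}.
\]
By the residue theorem,
\[
E_j=\oint_{\mathcal R}\frac{e^{-\mu}\mu^z}{\Gamma(z+1)}\,e^{-\tau J(z)}\,f_j(z)\,\frac{e^{i\theta z}}{e^{2\pi iz}-1}\,dz.
\]
On $\mathcal R$, the first factor is $O(e^{-\Re J(z)})$ by Stirling's formula, and $|f_j(z)|\le N^Ce^{-U(z)}$. The last factor is $O(e^{-\theta y})$, since $\theta\le\pi$. By Proposition \ref{contour}, the integrand is bounded by
\[
N^C\delta\,e^{-\tau\Re J(z)-a\theta_\gamma y/2}\le N^C\delta\,e^{-c\tau\mu\gamma^2}.
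\]
As $\tau\mu\gamma^2/\log N\to\infty$, \eqref{B2} gives $E_j/B'(j)=o(q_j)$ uniformly in $j$. This proves \eqref{wave}.

\emph{Step 4: properties (i) and (ii) in case (B).} For (ii), start from $\Re v^\theta$ with $b'=b+13$. By \eqref{markov}, its sum and its first moment are $O(N^{3-b'}\delta)$. Both can be cancelled by changing the entries at $\lfloor\mu\rfloor$ and $\lfloor\mu\rfloor+1$ by $O(N^{4-b'}\delta)$, which is $o(q_k)$ at those points. After multiplication by a factor $1-o(1)$, the sequence satisfies \eqref{need} and gives (ii).

For (i), take $\theta_l=\{1+(l+1)a\}\theta_\gamma$ for $l=0,\dots,r$, with $a$ so small that $\theta_r\le\pi-a$. Choose real $c_l$ with $\sum_l|c_l|=1/3$ such that $v=\sum_lc_l\Re v^{\theta_l}$ meets the $r$ constraints. Then \eqref{need} holds and $|v_k|\le q_k/2$. Since $|\Psi_q(e^{i\theta})|=e^{-\mu(1-\cos\theta)}$ and $\mu\gamma^2\to\infty$, \eqref{wave} gives
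\[
\sum_kv_ke^{-i\theta_lk}=c_l/2+o(1).
\]
For some $l$, this has modulus at least $c_*=1/(7r+7)$. Hence $\dTV(q+v)\ge c_*/2$. With $T^2=2/c_*$, Chebyshev's inequality shows that the terms with $|k-\mu|>T\sqrt\mu$ contribute at most $c_*/2$. Summing the other terms by parts gives $c_*/2\le(2+2T\sqrt\mu\,\theta_l)\,\dK(q+v)$. So $\dK(q+v)\ge c/(\gamma\sqrt\mu)$.
\end{proof}

\section{The test statistic}
Let $X_1,\dots,X_n$ be a random sample, with mean $\overline X_n$, proportion of zeros $\widehat p_0$ and empirical p.g.f. $\widehat\Psi_n$. Let $\overline Y_n$ be the mean of the $1/(X_l+1)$. The unweighted version of the statistic of \citet{MN} is
\[
T_n=\int_0^1(\widehat\Psi_n'-\overline X_n\widehat\Psi_n)\,dt=1-\widehat p_0-\overline X_n\overline Y_n.
\]
Put $y_\mu=(1-e^{-\mu})/\mu$ and
\[
g_\mu(x)=\mathbf 1(x\ge1)-\frac\mu{x+1}-y_\mu(x-\mu).
\]
Let $\sigma^2(\mu)$ be the variance of $g_\mu(X)$ under $\Pi_\mu$, and define $Z_n=\sqrt n\,T_n/\sigma(\overline X_n)$, with $Z_n=0$ if $\overline X_n=0$. The test rejects when $|Z_n|$ exceeds the standard normal quantile $z_{1-\alpha/2}$.

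A remote atom of negligible mass can move the mean without showing in the sample, so uniform power statements call for a moment restriction. Fix $\kappa\ge3$, and let $\Delta_\mu^\kappa$ consist of the laws in $\Delta_\mu$ with variance at most $\kappa\mu$. A test is said to \emph{detect} the distance $\varepsilon_n$ if its power tends to $1$ uniformly over the laws in $\Delta_\mu^\kappa$ at distance at least $\varepsilon_n$ from $\Pi_\mu$.

\begin{proposition}\label{power}
For any sequence $\mu\ge\mu_0$, $Z_n$ converges in distribution to ${\mathcal N}(0,1)$ under $\Pi_\mu$. With $\delta=n^{-1/2}$ and a suitable $C$, the test detects the total variation distance $\varepsilon^+$ in case (A), and the Kolmogorov distance $\varepsilon^+$ in case (B).
\end{proposition}
\begin{proof}
Under $\Pi_\mu$, ${\rm E}[1/(X+1)]=y_\mu$, ${\rm E}[g_\mu(X)]=0$ and
\[
T_n=\frac1n\sum_lg_\mu(X_l)-(\overline X_n-\mu)(\overline Y_n-y_\mu).
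\]
By passing to subsequences, $\mu$ may be assumed to have a finite or infinite limit. If the limit is finite, Lyapunov's theorem gives the first claim, as $\sigma$ is continuous and positive. If $\mu\to\infty$, write
\[
\mu g_\mu(X)=1-\frac{(X+1-\mu)^2}{X+1}-\mu\mathbf 1(X=0)+e^{-\mu}(X-\mu).
\]
Since ${\rm E}[\{\mu/(X+1)\}^j]\le j!$, this variable has bounded moments of every order. It converges in distribution to $1-\chi_1^2$, so $\mu\sigma(\mu)\to\sqrt2$ and Lyapunov's theorem applies again. Likewise ${\rm Var}[1/(X+1)]=O(\mu^{-3})$, so the product term is $O_P(1/(n\mu))$ and is negligible. Finally, $\sigma(\overline X_n)/\sigma(\mu)\to1$ in probability.

Now let $p\in\Delta_\mu^\kappa$ be at the stated distance. Theorem \ref{upper} with $b=2$ gives $|\int_0^1D_p|=\int_0^1|D_p|\ge N^2/\sqrt n$. By Chebyshev's inequality, uniformly in $p$, $T_n=\int_0^1D_p+O_P(N/\sqrt n)$ and $P(\overline X_n=0)\to0$. As $\sigma$ is bounded, $|Z_n|\to\infty$ in probability.
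\end{proof}

\section{Asymptotic behaviour under least favourable alternatives}
The laws of Theorem \ref{lower} are hidden from the whole empirical p.g.f. on $[0,1]$, and not only from $T_n$. The reason is that the second moments of the process $t^X$ are again values of the p.g.f. on $[0,1]$.

\begin{proposition}\label{couple}
Let $\delta=n^{-1/2}$, assume (A) or (B), and let $p$ be any of the laws in Theorem \ref{lower}. Samples of size $n$ from $p$ and from $\Pi_\mu$ can be coupled so that, with probability tending to $1$, their empirical p.g.f.s $\widehat\Psi_n$ and $\widetilde\Psi_n$ satisfy
\[
\sqrt n\,\sup_{[0,1]}\big(|\widehat\Psi_n-\widetilde\Psi_n|+|\widehat\Psi_n'-\widetilde\Psi_n'|\big)\le N^{6-b}.
\]
If $b\ge9$, then $Z_n$ converges in distribution to ${\mathcal N}(0,1)$ under $p$.
\end{proposition}
\begin{proof}
In case (A) $N=O(\log n)$, and in case (B) $\log n\ge c\mu\gamma^2$. So $n$ outgrows every power of $N$. Under both laws $P(X>3N)\le n^{-3/2}$, so $t^X$ may be replaced by $\xi(t)=t^X\mathbf 1(X\le3N)$.

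Regard $\xi$ as an element of the space of polynomials of degree at most $3N$, with norm $\|\cdot\|$. The dimension is at most $4N$, and $\|\xi\|\le1$. Note that $\xi(t)\xi(t')=\xi(tt')$. By \eqref{ode}, the means of $\xi$ under the two laws differ by at most $2N^{-b}/\sqrt n$ in norm. The same bound holds for the second moment operators in Hilbert--Schmidt norm.

Let $s=N^{1-b}$ and let $\zeta$ be a standard normal vector in this space. For a closed set $A$, with closed $u$-neighbourhood $A^u$, put $f(x)=P(x+s\zeta\in A^{sN})$. Then
\[
\mathbf 1_A-4/N\le f\le\mathbf 1_{A^{2sN}}+4/N,
\]
and the directional derivatives of $f$ of order $j\le3$ are $O(s^{-j})$. Replace the summands one at a time, as in Lindeberg's method. The two values of ${\rm E}[f(n^{-1/2}\sum_l\xi_l)]$ then differ by at most
\[
C\Big(\frac{N^{-b}}s+\frac{N^{1/2-b}}{s^2\sqrt n}+\frac1{s^3\sqrt n}\Big)=o(1).
\]
So the laws $P_1,P_2$ of the two normalized sums satisfy $P_1(A)\le P_2(A^{2sN})+o(1)$, uniformly in $A$. By the theorem of \citet{Strassen}, this is equivalent to the existence of a coupling under which the sums are within $2sN$ with probability $1-o(1)$. The coupling extends to the samples by conditioning, and \eqref{markov} gives the stated bound.

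Since $\overline X_n=\widehat\Psi_n'(1)$, the two values of $\sqrt n\,T_n$ differ by $O_P(N^{7-b})$. Also $\sigma(\mu)\ge c/N$, and $\sigma(\overline X_n)/\sigma(\mu)\to1$ in probability under both laws. The last claim follows from Proposition \ref{power}.
\end{proof}

It remains to ask whether some other simple statistic could do better. Call a test \emph{normal} if it rejects when $h_n(V_n)>z$, where:
\begin{itemize}
\item[-] $V_n=\sum_lg_n(X_l)$ has fixed dimension and converges in distribution, under $\Pi_\mu$, to a centred normal vector $V$;
\item[-] $h_n$ converges locally uniformly to a continuous function $h$, and $P(h(V)=z)=0$.
\end{itemize}
The functions $g_n$ are otherwise arbitrary, and $g_n$ and $h_n$ may depend on the true mean. For fixed $\mu$, the Delta Method shows that this covers the statistics $Z_{n,k}$ of \citet{DN21}, those of \citet{MN} with any weight, the Fisher index of dispersion, and smooth tests of fixed order.

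\begin{proposition}\label{normal}
Assume (A) or (B), and let $n\delta\min(1,\delta e^\mu)$ be bounded. For any normal test, there are laws $p\in\Delta_\mu^\kappa$ with $\dK(p)\ge\varepsilon^-$ against which the power tends to the asymptotic level. In case (B), they also satisfy $\dTV(p)\ge1/C$.
\end{proposition}
\begin{proof}
Put $\widetilde g_n=g_n\mathbf 1(|g_n|\le1)$, and let $\Sigma$ be the covariance matrix of $V$. The normal convergence criterion for arrays with i.i.d. rows \citep[Chapters 5 and 15]{Kall} states that $V_n$ converges in distribution to $V$ if and only if
\[
nP(|g_n(X)|>u)\to0\ \text{ for all }u>0,\qquad n{\rm E}[\widetilde g_n(X)]\to0,\qquad n\,{\rm Cov}[\widetilde g_n(X)]\to\Sigma.
\]
Apply Theorem \ref{lower}(i), with $b=1$, to the coordinates of $\widetilde g_n$ and all products of two of them. The last two conditions are unchanged when $q$ is replaced by $q+v$. The first persists because $q+v\le2q$. So $V_n$ has the same limit under $q+v$.

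The total variation distance between $p$ and $q+v$ is at most $\lambda\le\delta/N$. Since $q+v\ge q/2$, the $\chi^2$-divergence of $p$ from $q+v$ is at most $2\lambda^2(1/q_0+1/q_M)\le C\lambda^2e^\mu$. Hence the total variation distance between the laws of the two samples is at most
\[
\min\Big\{n\lambda,\ \big(e^{Cn\lambda^2e^\mu}-1\big)^{1/2}\Big\}\to0.
\]
Therefore $h_n(V_n)$ converges in distribution to $h(V)$ under $p$ too.
\end{proof}

\section{Separation rates and sample sizes}\label{sec:rates}
The statistic $Z_{n,0}$ of \citet{DN21} is $\sqrt n(e^{-\overline X_n}-\widehat p_0)$ divided by an estimated standard deviation not exceeding $1/2$. Their data-driven statistic $W_n$ coincides with $Z_{n,0}$ whenever $e^{2\overline X_n}\le\sqrt n$.

\begin{corollary}\label{fixed}
Let $\mu$ be fixed and $\delta=n^{-1/2}$. Then
\[
\varepsilon_n:=\frac{e^{\mu m(\gamma)}}{\sqrt n}=\frac1{\sqrt n}\,(1+\sqrt2)^{(1+o(1))\log n/\log\log n}.
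\]
The tests based on $Z_n$, $Z_{n,0}$ and $W_n$ detect the total variation distance $\varepsilon_n(\log n)^C$. For any normal test, there are laws in $\Delta_\mu^\kappa$ at Kolmogorov distance at least $\varepsilon_n(\log n)^{-C}$ against which the power tends to the level.
\end{corollary}
\begin{proof}
Case (A) holds, and $N\sim\frac12\log n$. By \eqref{asl}, $\mu\gamma\sim\log n/(2\log\log n)$, so \eqref{asm} gives the expression for $\varepsilon_n$. Propositions \ref{power} and \ref{normal} give the claims on $Z_n$ and on normal tests.

At the stated total variation distance, Theorem \ref{upper} and \eqref{zero} give $|p_0-e^{-\mu}|\ge e^{-\mu}N/\sqrt n$. Uniformly over $\Delta_\mu^\kappa$, both $\overline X_n-\mu$ and $\widehat p_0-p_0$ are $O_P(n^{-1/2})$. Thus $|Z_{n,0}|\to\infty$ in probability and $P(W_n=Z_{n,0})\to1$.
\end{proof}

For growing means, the critical radius $\gamma=2$ produces the constant
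\[
L^*=2\ell(2)=\pi\int_0^2\frac{u\,du}{\AGM(1,u)}=2+8\,\mathbf K(1/3)-6\,\mathbf E(1/3)=5.7818\ldots
\]
Here $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals as functions of the modulus. The expression involving them follows by integrating \eqref{ell2} by parts.

\begin{corollary}\label{threshold}
Let $\log n/\mu\to L\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $L>L^*$, the test based on $Z_n$ detects the total variation distance $e^{-c\mu}$, for some $c=c(L)>0$.
\item[(ii)] If $L<L^*$, there are laws in $\Delta_\mu^\kappa$ with $P(X\text{ is even})\to1$ against which its power tends to $\alpha$. For any prescribed $b$, they can be chosen so that the coupling of Proposition \ref{couple} holds.
\item[(iii)] If $L<L^*-1$, then for any normal test there are laws in $\Delta_\mu^\kappa$, with $\dTV$ bounded away from $0$, against which the power tends to the level.
\end{itemize}
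\end{corollary}
\begin{proof}
With $\delta=n^{-1/2}$, $\ell(\gamma)\to L/2$ and $N=O(\mu)$. If $L>L^*$, then $\lim\gamma>2$ and $\lim x_0>1$. By Proposition \ref{equil}, $\ell(\gamma)-m(\gamma)\ge I(x_0)$, which is bounded away from $0$. So Proposition \ref{power} gives (i).

If $L<L^*$, case (B) holds. Theorem \ref{lower}(ii) with $\theta=\pi$ and Proposition \ref{couple} give (ii).

For (iii), take $\delta=(ne^\mu)^{-1/2}$. Then $\ell(\gamma)\to(L+1)/2<\ell(2)$, so Proposition \ref{normal} applies in case (B).
\end{proof}

\begin{corollary}\label{large}
Let $\mu/\log n\to\infty$ and $\log\mu=o(\sqrt{\log n})$, and put
\[
\varepsilon_n=\sqrt{\frac{\log(\mu/\log n)}{\log n}}.
\]
The test based on $Z_n$ detects the Kolmogorov distance $C\varepsilon_n$. For any normal test, there are laws in $\Delta_\mu^\kappa$ at Kolmogorov distance at least $\varepsilon_n/C$ against which the power tends to the level.
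\end{corollary}
\begin{proof}
For both $\delta=n^{-1/2}$ and $\delta=n^{-1}$, \eqref{asl} shows that $\gamma\to0$ and that $\mu\gamma^2$ is of exact order $\varepsilon_n^{-2}$. Hence case (B) holds. Apply Proposition \ref{power} with the first choice and Proposition \ref{normal} with the second.
\end{proof}

\section{Discussion}
For a fixed mean, the results support the proposal of \citet{DN21}. Comparing one frequency with its fitted value controls the whole class $\Delta_\mu^\kappa$ at the rate $n^{-1/2+o(1)}$, and no choice of weight or of finitely many further moments gains more than a power of $\log n$. The price of a normal test is the factor in Corollary \ref{fixed}, which exceeds every power of $\log n$.

For large means, consistency against $\Delta$ gives little uniform protection. The test based on $Z_n$ needs a sample size that grows like $e^{L^*\mu}\approx324^\mu$ on the exponential scale. By comparison, when $\mu$ is known, $O(\mu^{1/4})$ observations suffice to detect any fixed total variation distance from the cell frequencies \citep{VV}. The obstruction also affects the omnibus statistics of \citet{Rueda} and \citet{BH}: under the coupling of Proposition \ref{couple}, their square roots on the two samples differ by less than any prescribed power of $1/N$. The alternatives responsible oscillate, like counts heaped on even values. They differ from the smooth families commonly used in simulation studies, so the good performance reported in those studies is not contradicted.

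The results are asymptotic, and the powers of $N$ have not been optimized. The threshold $L^*$ is exact for $Z_n$, and $L^*/2$ is exact for the stability of the characterization. For the best of all normal tests, the threshold is only shown to lie in $[L^*-1,L^*]$, and its exact value remains open.

\end{document}
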